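# Balanced Social Learning with Arbitrary Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which signal structures let myopic agents with differing tastes discover both of two good actions? Koh and Li (2026) answer this question when log-likelihood ratios are uniformly bounded above and the deterministic learning path is not tangent to the abandonment boundary. We give a necessary and sufficient condition without either restriction, for all experiments. On a balanced path, efficiency is governed by a single ratio $r$ of capped moments. The failure probability lies between $e^{-C/r}$ and $Cr$, and both bounds are attained up to the constant. On a tangential path, the earlier characterization does not extend. Path balance fails there and noisy bad news is inefficient, yet adding rare false alarms can drive the efficiency probability to one. A logarithmic moment condition identifies exactly the sequences of experiments that succeed.

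## 1 Introduction

Agents who learn only about the actions they choose may abandon a good action because another one has gained an early lead. When tastes differ, the loss is permanent: agents who would have preferred the abandoned action never take it. Which kinds of information make this outcome unlikely?

Koh and Li (2026) pose this question in a model with two actions of binary value. Their main theorem concerns full transparency, under which all past signals are public. Along a sequence of experiments, the probability of efficiency tends to one if and only if two conditions hold:

1. The prior and preferences satisfy *path balance*: both beliefs tend to one along a deterministic mean path.
2. Under the high value, the log-likelihood ratio has mean $\mathsf{KL}_n\to0$ and variance $\mathsf{Var}_n=o(\mathsf{KL}_n)$.

Their necessity proof assumes that log-likelihood ratios are bounded above uniformly along the sequence. It also excludes *tangential* paths, which approach the abandonment boundary without reaching it. We solve the problem without these assumptions.

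**A complete characterization.** Theorem 1 covers every prior and preference distribution in the model and every sequence of experiments, including those with Gaussian signals or conclusive good news. Dropping either assumption changes the answer.

Without the likelihood-ratio bound, condition 2 is not necessary: efficiency can be approached while $\mathsf{KL}_n\to\infty$. The correct condition uses the log-likelihood ratio capped from above.

Without non-tangency, condition 1 is not necessary. On a tangential path, a late piece of misleading bad news almost always concerns the leading action, since nearly everyone is choosing it. The resulting delay gives the other action enough additional trials to survive. Such *false alarms* must be rare enough to arrive late, but frequent enough to outweigh the randomness in early choices. Theorem 1 states this requirement exactly.

**How likely is failure under a given experiment?** Theorem 2 gives non-asymptotic bounds whose constants do not depend on the experiment. Under path balance, they place the failure probability between $e^{-C/r}$ and $Cr$. Koh and Li obtain an exponential upper bound for binary bad news. Our lower bound shows that no experiment with the same capped drift improves on the order of their exponent.

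**1.1 Related Literature.** The paper draws on three lines of work.

**Social learning with heterogeneous tastes.** The closest paper is Koh and Li (2026), and we know of no later work that relaxes either of the two assumptions. The model, the mean path, Lemma 1, and the use of maximal inequalities to make abandonment permanent are theirs. Their proof of necessity combines a diffusion limit with a block construction for rare signals. We use estimates that hold uniformly over experiments instead. Goeree, Palfrey and Rogers (2006) and Acemoglu, Makhdoumi, Malekian and Ozdaglar (2022) study other settings in which diverse tastes sustain learning.

**Myopic bandits.** Banihashem, Hajiaghayi, Shin and Slivkins (2023) bound the failure probability of myopic agents with common preferences. Slivkins, Xu and Zuo (2025) characterize the reward structures on which the greedy algorithm succeeds. Like the former paper, we construct failure events on signal streams drawn in advance. We bound their probabilities by a change of measure, a technique familiar from Lai and Robbins (1985).

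**Selection by small noise.** The tangential case asks on which side of a separating trajectory a perturbed system ends up. Related selection problems, for differential equations with non-unique solutions, are studied by Bafico and Baldi (1982) and Pavlyukevich and Pilipenko (2020). Our logarithmic moments arise from exponentially discounted jumps, as does the logarithmic moment condition of Wolfe (1982). Truncated moments are classical in the theory of triangular arrays (Gnedenko and Kolmogorov, 1954).

## 2 Model

We use the full-transparency model of Koh and Li (2026), with no regularity condition on signals.

**Actions and choices.** Actions $i\in\{1,2\}$ have independent values $\theta_i\in\{0,1\}$. Fix $\bar\lambda\in(0,1)$. The priors are $\mu_{i0}=\mathbb P(\theta_i=1)\in(0,1-\bar\lambda)$.

Agent $t=0,1,\dots$ has type $\lambda_t\in[0,\bar\lambda]^2$. Types are i.i.d. with law $\nu$ and independent of values and signals. The density of $\nu$ lies between constants $\underline f>0$ and $\overline f<\infty$. Action $i$ pays $\lambda_{it}+\theta_i$. The agent chooses $i_t$ to maximize $\lambda_{it}+\mu_{it}$, where $\mu_{it}$ is the posterior probability of $\theta_i=1$ given all earlier actions and signals.

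**Signals.** Each choice of action $i$ produces a conditionally independent public signal with law $\phi^{\theta_i}$. An *experiment* is any pair $\phi=(\phi^0,\phi^1)$ of distinct probability measures on $[0,1]$. Let $g_0,g_1$ be their densities with respect to $\phi^0+\phi^1$, and let
$$Z=\log\frac{g_1(s)}{g_0(s)},\qquad s\sim\phi^1 .$$
Then $Z\in(-\infty,\infty]$, $\mathbb E e^{-Z}\le1$, and $Z$ is not identically zero. Every law with these properties comes from an experiment: give $\phi^0$ density $e^{-Z}$ with respect to $\phi^1$, and put its remaining mass on a separate signal.

**Efficiency.** Learning is *efficient* if the regret $\max_i(\lambda_{it}+\theta_i)-(\lambda_{i_tt}+\theta_{i_t})$ tends to zero. Write $V(\phi)$ for the probability of efficiency, and $F(\phi)$ for the probability of inefficiency conditional on $\theta=(1,1)$.

## 3 Efficiency under Transparency

**Where does learning fail?** Only one state matters. The next lemma is contained in Lemmas 4 and 5 of Koh and Li (2026), which allow arbitrary experiments. Appendix A recalls the argument.

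**Lemma 1.** *For every experiment, $V=1-\mu_{10}\mu_{20}F$. In state $(1,1)$, the following events coincide almost surely: learning is efficient; both actions are chosen infinitely often; both beliefs tend to one; the limit beliefs differ by less than $\bar\lambda$.*

**The mean path.** Let $\ell(x)=e^x/(1+e^x)$, and define
$$x_{i0}=\ell^{-1}(\mu_{i0}),\qquad b=\ell^{-1}(1-\bar\lambda).$$
Let $\Gamma_i(\mathbf x)$ be the probability that action $i$ is chosen when the public log-odds are $\mathbf x=(x_1,x_2)$. The map $\Gamma=(\Gamma_1,\Gamma_2)$ is bounded and Lipschitz, so
$$\dot{\mathbf X}^{\rm PB}=\Gamma(\mathbf X^{\rm PB}),\qquad \mathbf X^{\rm PB}(0)=\mathbf x_0=(x_{10},x_{20})$$
has a unique global solution. Its coordinates are nondecreasing, and their sum grows at unit speed.

Put $x_\infty=\lim_{t\to\infty}\min_iX_i^{\rm PB}(t)$. If $x_\infty>b$, both choice probabilities are eventually bounded away from zero, so $x_\infty=\infty$. The following classification is therefore exhaustive.

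**Definition 1 (Types of path).** The path is *balanced* if $x_\infty=\infty$, *tangential* if $x_\infty=b$, and *crossing* if $x_\infty<b$.

The first case is Koh and Li's path balance. Their Assumption 1 excludes exactly the second.

**Definition 2 (Indices of an experiment).** Let $\bar Z=Z\wedge2$. The *capped drift*, the *capped noise* and their ratio are
$$D=\mathbb E\bar Z,\qquad Q=\mathbb E\bar Z^2,\qquad r(\phi)=Q/D.$$
For $\delta\in(0,1]$, with $Z^\pm=\max\{\pm Z,0\}$, let
$$A(\delta)=\frac1D\,\mathbb E\Big[\frac{Z^2}{\delta^2}\wedge1\Big],\qquad B^\pm(\delta)=\frac1D\,\mathbb E\Big[\log^+\frac{Z^\pm\wedge1}{\delta}\Big].$$
With the convention $1/0=\infty$, the *tangential index* is
$$r_{\tan}(\phi)=\inf_{0<\delta\le1}\Big\{A(\delta)+B^+(\delta)+\frac1{B^-(\delta)}\Big\}.$$

Every experiment has $0<D\le r\le4$ (Lemma 2).

**Theorem 1.** *Let $(\phi_n)$ be any sequence of experiments. Then $V(\phi_n)\to1$ if and only if one of the following holds:*

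*(i) the path is balanced and $r(\phi_n)\to0$;*

*(ii) the path is tangential and $r_{\tan}(\phi_n)\to0$.*

To recover Theorem 1 of Koh and Li, suppose $Z\le K$. Since $\mathbb P(Z>2)\le Q/4\le D$, we have $D\le\mathbb EZ\le(1+K)D$ and $Q\le\mathbb EZ^2\le(1+K^2/4)Q$. Thus $r$ is within constant factors of $\mathbb EZ^2/\mathbb EZ=\mathsf{KL}+\mathsf{Var}/\mathsf{KL}$, and (i) reduces to their conditions.

*Proof sketch of Theorem 1.* The full proof is in Appendix B. The balanced and crossing cases follow from Theorem 2 below.

In the tangential case, suppose action 1 leads. The path is a curve $x_2=\gamma(x_1)$ whose slope is of order $e^{-2x_1}$. The mean dynamics amplify displacements from this curve, so the outcome is decided by the sign of the dominant displacement.

Fix a scale $\delta$. When $A(\delta)$ is small, tastes and early signals displace beliefs by much less than $\delta$. A signal $z\in[-1,1]$ about the leader at log-odds $x_1$ causes a displacement of order $-ze^{-2x_1}$. This exceeds $\delta$ in magnitude over a range of $x_1$ of length about $\frac12\log(|z|/\delta)$, and the leader is sampled about $1/D$ times per unit of log-odds.

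Hence $B^-(\delta)$ measures the expected number of signals that can rescue action 2, and $B^+(\delta)$ the number that can eliminate it. Condition (ii) says that, at some scale, rescue is nearly certain and everything else is negligible. For necessity, we choose the scale at which $A+B^+$ equals a small constant, and show that failure has non-vanishing probability unless $B^-$ diverges there. ∎

**Example 1 (Rare false alarms).** Let $p\to0$ and $0\le q\le p/4$. Consider the following experiment.

| | quiet | alarm | breakdown |
|---|---|---|---|
| $\phi^1$ | $1-q$ | $q$ | $0$ |
| $\phi^0$ | $(1-q)e^{-p}$ | $eq$ | the remainder |

Here $Z=p$ with probability $1-q$ and $Z=-1$ with probability $q$. The case $q=0$ is binary bad news. For small $p$ we have $p/2\le D\le p$, and
$$A(\delta)=\frac{q+(1-q)(p^2/\delta^2\wedge1)}{D},\qquad B^-(\delta)=\frac{q\log(1/\delta)}D.$$
So $A(\delta)\to0$ exactly when $q/p\to0$ and $\delta/\sqrt p\to\infty$, and then $B^+(\delta)=0$ eventually. It follows that, on a tangential path,
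$$V\to1\quad\Longleftrightarrow\quad \frac qp\to0\ \text{ and }\ \frac qp\log\frac1p\to\infty .$$
For the backward implication, take $\delta=p^{1/3}$. These log-likelihood ratios are uniformly bounded, so the non-tangency assumption cannot be deleted from Koh and Li's theorem. ◇

**Proposition 1.** *(i) For every $\nu$ and $\mu_{10}\in(0,1-\bar\lambda)$, some $\mu_{20}\in(0,1-\bar\lambda)$ makes the path tangential. (ii) $\sup_\phi V(\phi)=1$ if and only if the path is not crossing.*

**How likely is failure under a given experiment?** The ratio $r$ also controls failure away from the limit.

**Theorem 2.** *There is $C<\infty$, depending only on $(\mu_0,\nu)$, such that for every experiment $\phi$:*

*(i) $F(\phi)\ge\exp(-C/r(\phi))$;*

*(ii) if the path is balanced, $F(\phi)\le Cr(\phi)$;*

*(iii) if the path is crossing, $F(\phi)\ge1-Cr(\phi)$.*

On every balanced path, (i) and (ii) are sharp up to $C$. For (i), consider conclusive bad news that arrives with probability $p$ when the value is low. Then $r=D=-\log(1-p)$ for small $p$, and Theorem 2 of Koh and Li gives $1-V\le2e^{-K/p}$ for some $K>0$. Since $r\ge D$ for all experiments, we also obtain
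$$-\log\ \inf_{\phi:\,D(\phi)\ge d}F(\phi)\asymp\frac1d\qquad(d\to0).$$
The next example attains (ii).

**Example 2 (Rare strong good news).** Let $Z=p$ with probability $1-p^2$ and $Z=p^{-3}$ with probability $p^2$. As $p\to0$, we have $r\sim5p$. So $V\to1$ on a balanced path, although $\mathsf{KL}\ge1/p\to\infty$.

For a lower bound on $F$, fix $c>0$ with $\max_ix_{i0}+c<b$. In state $(1,1)$, a strong signal arrives within the first $\lfloor c/p\rfloor$ dates with probability asymptotic to $cp$. For small $p$, the first such signal opens a belief gap larger than $\bar\lambda$. Beliefs never fall, so the other action is abandoned. Hence $F\asymp r$. ◇

## 4 Conclusion

Under full transparency, efficiency can be approached precisely when the belief gap along the mean path never reaches $\bar\lambda$. When the path is balanced, it is necessary and sufficient that capped noise be small relative to capped drift. When the path is tangential, society also needs a particular kind of error: occasional misleading bad news, which falls on the popular action.

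Our results concern two actions with binary values and a common experiment. We have not identified the optimal constants in Theorem 2.

## References

Acemoglu, D., A. Makhdoumi, A. Malekian and A. Ozdaglar (2022). Learning from reviews: The selection effect and the speed of learning. *Econometrica* 90, 2857–2899.

Bafico, R. and P. Baldi (1982). Small random perturbations of Peano phenomena. *Stochastics* 6, 279–292.

Banihashem, K., M. Hajiaghayi, S. Shin and A. Slivkins (2023). Bandit social learning: Exploration under myopic behavior. arXiv:2302.07425.

Gnedenko, B. V. and A. N. Kolmogorov (1954). *Limit Distributions for Sums of Independent Random Variables*. Addison-Wesley.

Goeree, J. K., T. R. Palfrey and B. W. Rogers (2006). Social learning with private and common values. *Economic Theory* 28, 245–264.

Hájek, J. and A. Rényi (1955). Generalization of an inequality of Kolmogorov. *Acta Mathematica Academiae Scientiarum Hungaricae* 6, 281–283.

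Koh, A. and R. Li (2026). Balanced social learning. arXiv:2610.25814.

Lai, T. L. and H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6, 4–22.

Pavlyukevich, I. and A. Pilipenko (2020). Generalized selection problem with Lévy noise. arXiv:2004.05421.

Slivkins, A., Y. Xu and S. Zuo (2025). Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010.

Wolfe, S. J. (1982). On a continuous analogue of the stochastic difference equation $X_n=\rho X_{n-1}+B_n$. *Stochastic Processes and their Applications* 12, 301–312.

# Appendix

## A Preliminaries

*Proof of Lemma 1.* Beliefs are bounded martingales, so they converge. An action chosen infinitely often has its value learned, by the strong law. An action whose limit belief exceeds the other's minus $\bar\lambda$ has a positive limiting choice probability. By the conditional Borel–Cantelli lemma, it is chosen infinitely often.

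In state $(0,0)$, one belief tends to zero. The other action is then also chosen infinitely often, both values are learned, and regret vanishes.

In a mixed state, the high action is chosen infinitely often. Otherwise the low action's belief would tend to zero, which would force the high action to be chosen infinitely often. The low action is chosen finitely often, since otherwise the gap would tend to $1>\bar\lambda$. Regret is thus eventually zero.

In state $(1,1)$, the first paragraph shows that the last three events in the lemma coincide, and they imply efficiency. If an action is abandoned, types who prefer it by at least $\bar\lambda/2$ still arrive infinitely often, so efficiency fails. ∎

**Notation.** From now on we condition on $\theta=(1,1)$. Constants $c,C\in(0,\infty)$ may change between lines and, unless indicated, depend only on $(\mu_0,\nu)$. The same applies to the constants implicit in $\asymp$.

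Take independent i.i.d. *streams* $(Z^i_k)_{k\ge0}$, $i=1,2$, with the law of $Z$, and independent uniform variables $U_t$ on $[0,1]$. Set $S^i_k=\sum_{j<k}Z^i_j$ and $\bar S^i_k=\sum_{j<k}(Z^i_j\wedge2)\le S^i_k$. The public log-odds are
$$X_{it}=x_{i0}+S^i_{N_i(t)},$$
where $N_i(t)$ counts choices of $i$ before date $t$, and $i_t=1$ exactly when $U_t\le\Gamma_1(\mathbf X_t)$.

The increment $Z_t$ observed at date $t$ has the law of $Z$ and is independent of $i_t$ and the past $\mathcal F_t$ jointly. Thus $\mathbf X_t$ is a Markov chain on $(-\infty,\infty]^2$, which we may also start at other points. We drop the superscript when discussing a single stream.

**Lemma 2 (Moments).** *Every experiment satisfies*
$$0<Q\le4D,\qquad D\le r\le4,\qquad \mathbb P(Z>2)\le Q/4,$$
$$\mathbb E(Z^-)^4\le24D,\qquad r\le4A(1)+\sqrt{24A(1)}.$$

*Proof.* Let $\psi(z)=(z\wedge2)-1+e^{-z}$, so that $\mathbb E\psi(Z)\le D$. For $z\le0$, $\psi(z)\ge z^2/2+z^4/24$. On $(0,2]$, the ratio $\psi(z)/z^2=\int_0^1(1-s)e^{-sz}ds$ is decreasing and exceeds $1/4$ at $z=2$. For $z\ge2$, $\psi(z)\ge1$.

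Hence $Q\le4D$ and $\mathbb E(Z^-)^4\le24D$. Also $Q>0$, $D^2\le Q$ and $4\mathbb P(Z>2)\le Q$. Finally, by Cauchy–Schwarz,
$$Q\le4DA(1)+\mathbb E[Z^2;Z<-2]\le4DA(1)+\sqrt{24D\cdot DA(1)}.\qquad∎$$

**Lemma 3 (One stream).** *For $a>0$ and $y\in\mathbb R$:*

*(i) $\mathbb P(\exists k:S_k\le-a)\le e^{-a}$.*

*(ii) The first $k$ with $S_k\ge a$ has expectation at most $(a+2)/D$.*

*(iii) $\mathbb P(\exists k:|\bar S_k-kD|\ge a+kD/2)\le2r/a$. In particular, $\mathbb P(\exists k:S_k\le-a)\le2r/a$.*

*(iv) $\mathbb E\,\#\{k:S_k\in[y,y+1]\}\le(7/D)\min\{1,e^{y+1}\}$.*

*Proof.* Part (i) is Ville's inequality for the supermartingale $e^{-S_k}$. Part (ii) follows from Wald's identity for $\bar S$, whose overshoot is at most 2.

The Hájek–Rényi (1955) inequality states that $\mathbb P(\exists k:c_k|M_k|\ge1)\le\sum_kc_k^2\sigma_k^2$ when $M$ has independent centered increments with variances $\sigma_k^2$ and $c_k>0$ is nonincreasing. It bounds the probability in (iii) by $\sum_{k\ge1}Q(a+kD/2)^{-2}\le2r/a$.

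For (iv), part (i) shows that the interval is visited with probability at most $\min\{1,e^{y+1}\}$. From any visit, the walk reaches $[y+2,\infty]$ in expected time at most $4/D$. It then returns with probability at most $e^{-1}$. The bound follows since $4/(1-e^{-1})<7$. ∎

**Lemma 4 (Tracking).** *For $T,\eta>0$ and $N=\lceil T/D\rceil$,*
$$\mathbb P\big(\|\mathbf X_N-\mathbf X^{\rm PB}(T)\|>\eta\big)\le C_{T,\eta}\,r .$$

*Proof.* Since $D\le2$, we have $NQ\le(T+2)r$. Outside an event of probability at most $NQ/4$, no increment before date $N$ exceeds 2. In that case, for $t\le N$,
$$\mathbf X_t=\mathbf x_0+D\sum_{s<t}\Gamma(\mathbf X_s)+\mathbf M_t,\qquad \mathbf M_t=\sum_{s<t}\big(\bar Z_s\mathbf e_{i_s}-D\Gamma(\mathbf X_s)\big),$$
where $\mathbf e_1,\mathbf e_2$ are the unit vectors. The process $\mathbf M$ is a martingale with $\mathbb E\|\mathbf M_N\|^2\le NQ$.

The points $\mathbf X^{\rm PB}(tD)$ satisfy the same recursion with $\mathbf M_t$ replaced by an error of order $tD^2$. Gronwall's inequality gives
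$$\|\mathbf X_N-\mathbf X^{\rm PB}(T)\|\le C_T\Big(D+\max_{t\le N}\|\mathbf M_t\|\Big).$$
By Doob's inequality and $D^2\le2r$, the right side has second moment at most $C_Tr$. Apply Markov's inequality. ∎

## B Proofs of Theorems 1 and 2

**Outline.** Section B.1 proves Theorem 2. Sections B.2 and B.3 analyze displacements from a tangential path. Sections B.4 and B.5 prove the two directions of Theorem 1.

### B.1 Proof of Theorem 2

**Part (ii).** Choose $T$ such that both coordinates of $\mathbf X^{\rm PB}(T)$ exceed $b+3$. By Lemma 4 and Lemma 3(iii), with probability at least $1-Cr$ both log-odds exceed $b+1$ from date $\lceil T/D\rceil$ on. Lemma 1 then gives efficiency.

**Part (iii).** After relabeling, there are $T,\eta>0$ with
$$\ell(X_1^{\rm PB}(T)-2\eta)-\ell(X_2^{\rm PB}(T)+\eta)>\bar\lambda.$$
With probability at least $1-Cr$, the state at date $\lceil T/D\rceil$ is within $\eta$ of $\mathbf X^{\rm PB}(T)$, and $X_1$ never afterwards falls $\eta$ below its value at that date. Action 2 is then never chosen again.

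**Part (i).** Relabel so that $x_{10}\ge x_{20}$. Choose $a\in(0,1)$ so small that $x_{20}+a<b$ and $g:=\Gamma_1(x_{10}-a,x_{20}+a)>0$. Then choose $H\ge1$ with
$$\ell(x_{10}+H-1)-\ell(x_{20}+a)>\bar\lambda .$$
For integers $n\ge1$ and $n'\ge0$, consider three independent events:

- $E_1$: $S^1$ reaches $[H,\infty]$ within $n$ steps, before entering $(-\infty,-a]$.
- $E_2$: $S^2_k\le a$ for all $k\le n'$.
- $E_3$: at least $n$ of $U_0,\dots,U_{n+n'-1}$ are at most $g$.

Suppose all three occur and that $S^1$ stays above $H-1$ after first reaching $[H,\infty]$. The last requirement has conditional probability at least $1/2$, by Lemma 3(i).

By induction, during the first $n+n'$ dates action 2 is chosen only when $U_t>g$. It is therefore chosen at most $n'$ times, and $X_2$ stays at most $x_{20}+a$. By date $n+n'$, action 1 has been chosen at least $n$ times, so the gap exceeds $\bar\lambda$ from then on. Thus
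$$F\ge\tfrac12\,\mathbb P(E_1)\mathbb P(E_2)\mathbb P(E_3).\tag{1}$$

Put $c_0=(1-e^{-a})/2$ and $n_0=\lceil(H+2)/(c_0D)\rceil\le C/D$. We use three estimates.

(a) If $n=n_0$, then $\mathbb P(E_1)\ge c_0$, by Lemma 3(i)–(ii) and Markov's inequality.

(b) If $n'D\le a^2/64$, then $\mathbb P(E_2)\ge1/2$. Indeed, some increment exceeds 2 with probability at most $n'D\le1/4$. Kolmogorov's inequality gives $\mathbb P(\max_{k\le n'}|\bar S_k-kD|\ge a/2)\le4n'Q/a^2\le1/4$.

(c) If $n'=\lceil2n/g\rceil$, then $\mathbb P(E_3)\ge1/2$, because the waiting time for $n$ successes has mean $n/g$.

We also use the standard consequence of the data-processing inequality
$$\mathbb P(G)\ge\exp\Big(-\frac{\operatorname{Ent}(\tilde{\mathbb P}\,|\,\mathbb P)+\log2}{\tilde{\mathbb P}(G)}\Big),\tag{2}$$
where $\operatorname{Ent}$ is relative entropy. We obtain $\tilde{\mathbb P}$ by reweighting each increment of one stream by $w/\mathbb Ew$, for some $w=w(Z)\ge0$. The entropy per increment is at most $\operatorname{Var}(w)/(\mathbb Ew)^2$.

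Choose $L\ge1$, and then $K\ge8L^2$, so large that
$$\frac3g\Big(\frac{H+2}{c_0L}+\frac4K\Big)\le\frac{a^2}{64}.\tag{3}$$
Write $Q^\pm=\mathbb E(\bar Z^\pm)^2$. Note that $Q>KD^2$ implies $D<4/K\le1/2$. Since $r\le4$, constant factors can be absorbed into $e^{-C/r}$.

*Case 1: $Q\le KD^2$.* Here $1/D\le K/r$. Take $n=n_0$ and $n'=0$. Then (1) and (a) give $F\ge c_0g^{n_0}/2\ge e^{-C/r}$.

*Case 2: $Q>KD^2$ and $Q^+\ge Q/2$.* Take $n=\lceil(H+2)/(c_0LD)\rceil$ and $n'=\lceil2n/g\rceil$. Estimate (c) applies, and so does (b), by (3).

Reweight stream 1 by $w=1+u\bar Z^+$, with $u=2LD/Q^+$. Then $1\le\mathbb Ew\le1+u\sqrt{Q^+}\le2$. Consequently,
$$\tilde{\mathbb E}\bar Z=\frac{D+uQ^+}{\mathbb Ew}\ge LD,\qquad \tilde{\mathbb E}e^{-Z}\le1,$$
where the second inequality uses $\bar Z^+(e^{-Z}-1)\le0$. Lemma 3(i)–(ii), applied to the new law, gives $\tilde{\mathbb P}(E_1)\ge c_0$.

The entropy of $n$ increments is at most $nu^2Q^+\le CnD^2/Q\le C/r$. Now apply (2) and (1).

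*Case 3: $Q>KD^2$ and $Q^-\ge Q/2$.* Take $n=n_0$ and $n'=\lceil2n_0/g\rceil\le C/D$, so that (a) and (c) apply. Define
$$W=\begin{cases}Z^-\mathbf 1\{Z\ge-1\}&\text{if }\mathbb E[Z^2;-1\le Z<0]\ge Q/4,\\ \mathbf 1\{Z<-1\}&\text{otherwise.}\end{cases}$$
Reweight stream 2 by $w=(1+uW)\mathbf 1\{Z\le2\}$, with $u=18D/\mathbb EW^2$. Then $\mathbb Ew\ge1-D\ge1/2$.

We have $e^z-1\le z+2z^2$ for $z\le2$, and $W(1-e^Z)\ge W^2/2$ on $\{Z<0\}$. Therefore
$$\mathbb E[w(e^Z-1);Z\le2]\le D+2Q-\tfrac u2\mathbb EW^2\le0 .$$
So $e^{S^2_k}$ is a $\tilde{\mathbb P}$-supermartingale, and $\tilde{\mathbb P}(E_2)\ge1-e^{-a}$.

For the first choice of $W$, the entropy per increment is at most
$$4\mathbb E(w-1)^2\le4(u^2\mathbb EW^2+D)\le CD/r.$$
For the second choice, put $q=\mathbb P(Z<-1)\le4D$. Since $\mathbb E[Z^2;Z<-1]\ge Q/4$, Lemma 2 and Cauchy–Schwarz give $(Q/4)^2\le24Dq$. Hence $u\le C/r^2$, and the entropy per increment is
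$$\frac{\mathbb E[w\log w]}{\mathbb Ew}-\log\mathbb Ew\le2(q+18D)\log(1+C/r^2)+2D\le CD/r .$$
In both cases the entropy of $n'$ increments is at most $C/r$. Inequalities (2) and (1) finish the proof. ∎

### B.2 The geometry of a tangential path

Theorem 2 proves Theorem 1 for balanced paths. For crossing paths, it gives $F\ge\max\{e^{-C/r},1-Cr\}$, which is bounded away from zero. In the rest of Appendix B the path is therefore tangential, labeled so that $X_1^{\rm PB}\to\infty$ and $X_2^{\rm PB}\uparrow b$. Put
$$\rho(x)=\min\{1,e^{-x}\}.$$

**Lemma 5.** *The path lies on the graph of an increasing $C^1$ function $\gamma:\mathbb R\to\mathbb R$ with $\gamma(\infty)=b$. On this graph, $\Gamma_1\ge c$ and $\Gamma_2>0$. Moreover:*

*(i) $\gamma'\asymp\rho^2$.*

*(ii) The increment $\Delta(x,z):=\gamma(x+z)-\gamma(x)$ satisfies $|\Delta(x,z)|\ge c\rho(x)^2(|z|\wedge1)$. For $|z|\le1$, it satisfies $|\Delta(x,z)-\gamma'(x)z|\le C\rho(x)^2z^2$.*

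*(iii) Let $d=x_2-\gamma(x_1)$ and $\beta(\mathbf x)=\Gamma_2(\mathbf x)-\gamma'(x_1)\Gamma_1(\mathbf x)$. Then $\beta(\mathbf x)d\ge0$ and $|\beta(\mathbf x)|\le C(\rho(x_1)+|d|)|d|$.*

At $x_1=\infty$ we set $\gamma=b$ and $\gamma'=\Delta=\rho=0$. Part (iii) remains valid there.

*Proof.* Extend the solution to all $t\in\mathbb R$. If the absolute belief gap ever reached $\bar\lambda$, it would increase strictly afterwards. Its limit is $\bar\lambda$, so this never happens. Both choice probabilities are thus positive along the solution.

As $t\to-\infty$, the sum of the coordinates tends to $-\infty$. If one coordinate had a finite limit, it would eventually be the larger one. Its derivative would then be bounded away from zero, a contradiction. So both coordinates tend to $-\infty$, and the gap tends to zero.

The solution is therefore a graph over $\mathbb R$, with $\gamma'=\Gamma_2/\Gamma_1$. On this graph $\Gamma_1$ is continuous and positive, with positive limits at both ends. Hence $\Gamma_1\ge c$.

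Write $\Gamma_2(\mathbf x)=\Psi(\bar\lambda-\ell(x_1)+\ell(x_2))$, where $\Psi$ is the distribution function of $\bar\lambda+\lambda_1-\lambda_2$. Its density at $y\in[0,2\bar\lambda]$ lies between $\underline f$ and $\overline f$ times $\min\{y,2\bar\lambda-y\}$. Hence
$$\Psi(y)\asymp y^2\ \text{ on }[0,2\bar\lambda],\qquad|\Psi(y)-\Psi(y')|\le\overline f\max\{|y|,|y'|\}\,|y-y'|\ \text{ on }\mathbb R.\tag{4}$$

On the graph, the argument of $\Psi$ is
$$y(x)=(1-\ell(x))-\big(\ell(b)-\ell(\gamma(x))\big)\in(0,\rho(x)].$$
So $\gamma'\le C\rho^2$, and $b-\gamma(x)\le Ce^{-2x}$ for $x\ge0$. Substituting back gives $y(x)\ge e^{-x}/2-Ce^{-2x}$ for $x\ge0$. Since $y$ is continuous and positive and tends to $\bar\lambda$ at $-\infty$, we get $y\asymp\rho$. This proves (i) and the first part of (ii).

Next, $|y'|\le C\rho$ and $\gamma'=\Psi(y)/(1-\Psi(y))$, with denominator at least $c$. By (4), $|\gamma'(x+z)-\gamma'(x)|\le C\rho(x)^2|z|$ for $|z|\le1$. Integrating completes (ii).

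Finally,
$$\beta(\mathbf x)=(1+\gamma'(x_1))\big[\Gamma_2(x_1,x_2)-\Gamma_2(x_1,\gamma(x_1))\big],$$
so (iii) follows from monotonicity of $\Psi$ and (4). ∎

### B.3 Displacements and shocks

Fix $\delta_0\in(0,1)$ such that $3\delta_0<\gamma(1)-\gamma(0)$ and $\Gamma_1\ge c$ whenever $|x_2-\gamma(x_1)|\le\delta_0$. In this section we assume
$$\delta\le\delta_0,\qquad A:=A(\delta)\le1,\qquad r\le1/4,$$
and write $B^\pm=B^\pm(\delta)$. The chain may start at any $\mathbf x$ in
$$\mathcal X=[x_{10}-1,\infty]\times[x_{20}-1,b].$$
Constants do not depend on $\delta$ or $\mathbf x$. Define
$$v_t=\frac{X_{2t}-\gamma(X_{1t})}\delta,\qquad\zeta=\inf\{t:X_{2t}\ge b+1\},\qquad m=\mathbb E[Z;|Z|\le\delta].$$
We have $\mathbb P(|Z|>\delta)\le AD$. By Cauchy–Schwarz,
$$\mathbb E\big[|\bar Z|;|Z|>\delta\big]\le D\sqrt{rA}\le D/2,\qquad\text{so}\qquad0<m\le2D.\tag{5}$$

Lemma 3(ii) and (iv) give two occupation bounds. For measurable $\psi\ge0$ with $\psi(\infty)=0$,
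$$\mathbb E\,\#\{t<\zeta:i_t=2\}\le\frac CD,\qquad\mathbb E\sum_{k\ge0}\psi(x_1+S^1_k)\le\frac CD\sum_{j\in\mathbb Z}\min\{1,e^j\}\sup_{[j,j+1]}\psi.\tag{6}$$
The sum over $k$ dominates $\sum_t\mathbf 1\{i_t=1\}\psi(X_{1t})$.

An increment $z$ of action 2 is a *shock* if $|z|>\delta$. An increment $z$ of action 1, taken from log-odds $x$, is a *shock* if $|z|>\delta$ and $|\Delta(x,z)|>3\delta$. A shock to action 1 is a *boost* if $z>0$ and a *setback* if $z<0$. A boost lowers $v$ by more than 3, and a setback raises it by more than 3.

Whether step $k$ of stream 1 is a shock depends on that stream alone. Let $J_t=v_{t+1}-v_t$ if the increment at date $t$ is a shock, and $J_t=0$ otherwise.

**Lemma 6 (Decomposition).** *For finite $t\le\zeta$,*
$$v_t=v_0+\sum_{s<t}\frac m\delta\beta(\mathbf X_s)+\sum_{s<t}J_s+R_t,\tag{7}$$
*where $R^*:=\sup_{t\le\zeta}|R_t|$ satisfies $\mathbb ER^*\le C\sqrt A$.*

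*Proof.* Put
$$e(x,z)=\big(\Delta(x,z)-\gamma'(x)z\big)\mathbf 1\{|z|\le\delta\}+\Delta(x,z)\mathbf 1\{|z|>\delta,\ |\Delta(x,z)|\le3\delta\}.$$
Then (7) holds with $R_t=M_t-\delta^{-1}\sum_{s<t}\mathbf 1\{i_s=1\}e(X_{1s},Z_s)$, where
$$M_t=\frac1\delta\sum_{s<t\wedge\zeta}\Big[Z_s\mathbf 1\{|Z_s|\le\delta\}\big(\mathbf 1\{i_s=2\}-\gamma'(X_{1s})\mathbf 1\{i_s=1\}\big)-m\beta(\mathbf X_s)\Big].$$
The process $M$ is a martingale. By (6) and Lemma 5(i),
$$\sup_t\mathbb EM_t^2\le AD\;\mathbb E\sum_{s<\zeta}\big(\mathbf 1\{i_s=2\}+\gamma'(X_{1s})^2\mathbf 1\{i_s=1\}\big)\le CA.$$
Doob's inequality gives $\mathbb E\sup_t|M_t|\le C\sqrt A$.

For the other term, fix $z$ and apply (6) to $\psi=|e(\cdot,z)|$. If $|z|\le\delta$, Lemma 5(ii) bounds the sum over $j$ by $Cz^2$.

If $|z|>\delta$, the terms with $j\le0$ contribute at most $C\delta$. For $x\ge1$, the condition $|\Delta(x,z)|\le3\delta$ forces $x+z>0$, by the choice of $\delta_0$. In that case $|\Delta(x,z)|\asymp e^{-2x}|1-e^{-2z}|$. With $a_j=e^{-2j}|1-e^{-2z}|$, the terms with $j\ge1$ therefore contribute at most $C\sum_ja_j\mathbf 1\{a_j\le C\delta\}$. This geometric sum is at most $C\delta$.

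Integrating over $z$ gives
$$\frac1\delta\mathbb E\sum_s\mathbf 1\{i_s=1\}|e(X_{1s},Z_s)|\le\frac C{D}\Big(\frac{\mathbb E[Z^2;|Z|\le\delta]}\delta+\mathbb P(|Z|>\delta)\Big)\le CA.\qquad∎$$

Because $m>0$ and $\beta(\mathbf X_t)v_t\ge0$, induction in (7) gives the following *persistence property*. For finite $s\le t\le\zeta$:
$$\begin{aligned}v_s>2R^*\text{ and }J_s,\dots,J_{t-1}\ge0&\ \Longrightarrow\ v_t\ge v_s-2R^*,\\ v_s<-2R^*\text{ and }J_s,\dots,J_{t-1}\le0&\ \Longrightarrow\ v_t\le v_s+2R^*.\end{aligned}\tag{8}$$
Note that $v_t<0$ implies $X_{2t}<b$. So if the second hypothesis holds for every finite $t\in[s,\zeta]$, then $\zeta=\infty$ and learning is inefficient.

**Lemma 7 (Probabilities of shocks).** *There are events $G_0,G_1$ determined by stream 1, and an event $G_2$ determined by stream 2, with the following properties.*

*(i) $\mathbb P(G_0^c)\le2r$ and $\mathbb P(G_2^c)\le C_2A$. On $G_2$, action 2 has no shock before $\zeta$.*

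*(ii) Stream 1 contains a boost with probability at most $C(A+B^+)$.*

*(iii) $\mathbb P(G_1)\ge e^{-C_1(1+B^-)}$. On $G_0\cap G_1$, stream 1 contains no setback.*

*(iv) Suppose $\mathbf x=\mathbf x_0$. There are events $G^\pm$ with*
$$\mathbb P(G^-)\ge1-e^{-(B^--CA)/3},\qquad\mathbb P(G^+\mid G_1)\ge1-e^{-(B^+-CA)/3}.$$
*On $G_0\cap(G^+\cup G^-)$, stream 1 has a shock at some step $\kappa$, and $\rho(x_{10}+S^1_k)\ge\delta$ for all $k\le\kappa$.*

*Proof.* (i) Let
$$G_0=\{|\bar S^1_k-kD|<1+kD/2\text{ for all }k\}.$$
Let $G_2$ be the event that every increment taken by $x_2+S^2$ until it first reaches $[b+1,\infty]$ has magnitude at most $\delta$. Lemma 3(iii) bounds $\mathbb P(G_0^c)$. Lemma 3(ii) and Wald's identity give $\mathbb P(G_2^c)\le(C/D)\mathbb P(|Z|>\delta)\le C_2A$.

(ii) If $x\ge z^-$, Lemma 5(i) gives $|\Delta(x,z)|\le Ce^{-2x+2z^-}(|z|\wedge1)$. Hence there is a constant $C_0\ge0$ such that every shock $z$ taken from $x$ satisfies
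$$x\le h(z):=C_0+z^-+\tfrac12\log\frac{|z|\wedge1}\delta.\tag{9}$$
By (6), the expected number of boosts is at most $(C/D)\mathbb E[1+h(Z);Z>\delta]\le C(A+B^+)$.

(iii) Let
$$I_k=\{z<-\delta:h(z)\ge x_{10}-2+kD/2\},\qquad G_1=\{Z^1_k\notin I_k\text{ for all }k\}.$$
On $G_0$ we have $x_1+S^1_k>x_{10}-2+kD/2$. So (9) rules out setbacks on $G_0\cap G_1$. Each $\mathbb P(Z\in I_k)$ is at most $AD\le1/4$. By (5),
$$\sum_k\mathbb P(Z\in I_k)\le\frac CD\,\mathbb E[1+h(Z);Z<-\delta]\le C(1+B^-).$$
The bound on $\mathbb P(G_1)$ follows from independence and $1-p\ge e^{-2p}$ for $0\le p\le1/2$.

(iv) For a large constant $K\ge1$, let
$$G^\pm=\{(Z^1_k)^\pm\wedge1>K\delta e^{3kD}\text{ for some }k\ge0\}.$$
We have
$$\sum_{k\ge0}\mathbb P(Z^\pm\wedge1>K\delta e^{3kD})\ge\frac1{3D}\mathbb E\log^+\frac{Z^\pm\wedge1}{K\delta}\ge\frac{B^\pm-A\log K}3 .$$
Independence gives the bound for $G^-$. Conditioning on $G_1$ preserves independence and only removes negative values, so the bound for $G^+$ follows too.

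On $G_0\cap(G^+\cup G^-)$, let $\kappa$ be the first $k$ with $|Z^1_k|\wedge1>K\delta e^{3kD}$. Then $K\delta e^{3\kappa D}<1$, so all earlier increments have magnitude below 1. For $k\le\kappa$, it follows that $S^1_k=\bar S^1_k<1+3kD/2$, and hence
$$\rho(x_{10}+S^1_k)^2\ge ce^{-3kD}\ge cK\delta .$$
Lemma 5(ii) now gives $|\Delta(x_{10}+S^1_\kappa,Z^1_\kappa)|\ge cK\delta$. The constants $c$ do not depend on $K$, so both claims hold once $K$ is large. ∎

**Lemma 8 (The first shock).** *Start at $\mathbf x_0$, and consider a sequence $(\phi_n,\delta_n)$ with $\delta_n\to0$ and $A_n(\delta_n)\to0$. Then $r(\phi_n)\to0$. On $G^+\cup G^-$, outside an event of probability $o(1)$:*

- *$G_0$ and $G_2$ occur, and $R^*\le1/4$;*
- *action 1 has a first shock at a finite date $\tau<\zeta$, and $|v_\tau|\le1$.*

*Proof.* Since $A(1)\le A(\delta)$, Lemma 2 gives $r\to0$. The assumptions of this section thus hold for large $n$, and $\mathbb P(G_0\cap G_2)\to1$.

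Let $\sigma=\inf\{t:|v_t|>1\}$. Then $\sigma\le\zeta$, because $X_{2t}\ge b+1$ implies $v_t\ge1/\delta>1$. Before $\sigma$ we have $\Gamma_1\ge c$. By (6), the variable $\Lambda=D\sum_{t<\sigma}\rho(X_{1t})$ therefore satisfies $\mathbb E\Lambda\le C$.

Work on $G_0\cap G_2\cap(G^+\cup G^-)$. Let $\tau\le\infty$ be the date at which the first shock in stream 1 is observed. For $t<\sigma\wedge\tau$, we have $J_t=0$, and Lemma 7(iv) gives $\rho(X_{1t})\ge\delta$. By Lemma 5(iii) and (5),
$$\frac m\delta|\beta(\mathbf X_t)|\le CD\rho(X_{1t})|v_t|.$$
Since $v_0=0$, (7) and the discrete Gronwall inequality give $|v_t|\le R^*e^{C\Lambda}$ for all finite $t\le\sigma\wedge\tau$.

By Lemma 6 and $\mathbb E\Lambda\le C$, we have $R^*e^{C\Lambda}\to0$ in probability. Suppose it is at most $1/4$. If $\sigma<\infty$, the bound on $|v_t|$ forces $\tau<\sigma$. If $\sigma=\infty$, action 1 is almost surely chosen infinitely often, so $\tau<\infty$. In either case $\tau<\sigma\le\zeta$. ∎

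### B.4 The 'if' direction of Theorem 1

Suppose $r_{\tan}(\phi_n)\to0$. Choose $\delta_n$ along which $A\to0$, $B^+\to0$ and $B^-\to\infty$. Since $B^-\le A\log(1/\delta)$, we have $\delta_n\to0$, and Lemma 8 applies.

By Lemma 7, with probability tending to one $G^-$ occurs and stream 1 has no boost. By Lemma 8, with probability tending to one the first shock is then a setback, $v_{\tau+1}>2$, $R^*\le1/4$, and $J_t\ge0$ for all $t<\zeta$. On this event, (8) gives $v_t\ge1$ for all finite $t\in(\tau,\zeta]$.

We claim that $\zeta<\infty$ almost surely on this event. If $\zeta=\infty$, action 2 is chosen finitely often, so $X_{1t}\to\infty$. Then $\lim_tX_{2t}\ge b+\delta$, and the limit beliefs differ by less than $\bar\lambda$. This contradicts Lemma 1.

Thus $X_2$ reaches $[b+1,\infty]$ with probability tending to one. So does $X_1$, by Lemma 4. By Lemma 3(iii) and the strong Markov property, each then stays above $b+1/2$ forever with conditional probability at least $1-4r$. Lemma 1 gives $V(\phi_n)\to1$. ∎

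### B.5 The 'only if' direction of Theorem 1

Suppose $F(\phi_n)\to0$. Theorem 2(i) gives $r(\phi_n)\to0$. Fix $0<\varepsilon\le\min\{1,1/(2C_2)\}$.

The function $A+B^+$ is continuous on $(0,1]$. It is at most $2r/\delta^2$, since $\log^+y\le y^2$. As $\delta\downarrow0$,
$$A(\delta)\to\mathbb P(Z\ne0)/D\ge1/r,$$
because $D^2\le Q\,\mathbb P(Z\neq0)$. So for large $n$ there is $\delta_n$ with
$$A_n(\delta_n)+B_n^+(\delta_n)=\varepsilon,$$
and $\delta_n^2\le2r(\phi_n)/\varepsilon\to0$.

We show that $B^-_n(\delta_n)\to\infty$. This gives $\limsup_nr_{\tan}(\phi_n)\le\varepsilon$, which proves the theorem because $\varepsilon$ can be arbitrarily small.

Suppose instead that, along a subsequence, $B^-\le\bar B<\infty$ and $A\to\alpha\in[0,\varepsilon]$. Put $p_*=e^{-C_1(1+\bar B)}$. In each of two cases we show that $F$ stays bounded away from zero, a contradiction.

**Case A: $\alpha=0$.** Here $B^+\to\varepsilon$, so Lemma 7 gives
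$$\liminf_n\mathbb P(G_1\cap G^+)\ge p_*(1-e^{-\varepsilon/3})>0.$$
On $G_1\cap G^+$, outside the exceptional event of Lemma 8, stream 1 has no setback. The first shock is therefore a boost, $v_{\tau+1}<-2$, and $J_t\le0$ for all $t<\zeta$. Since $R^*\le1/4$, (8) shows that learning is inefficient.

**Case B: $\alpha>0$.**

*Step 1: A large downward displacement persists with positive probability.* By Lemma 6, there is $L\ge1$ such that $\mathbb P(R^*\ge L/2)\le p_*/4$ for all large $n$ and all starting points in $\mathcal X$. The events $G_1$ and $G_2$ are independent, and $\mathbb P(G_2)\ge1/2$. Hence
$$\mathbb P\big(G_0\cap G_1\cap G_2\cap\{R^*<L/2\}\big)\ge p_*/4-2r.$$
By (8), from any point of $\mathcal X$ with $v\le-L$, learning is inefficient with probability at least $p_*/4-2r$.

*Step 2: Such a displacement occurs with non-vanishing probability.* Start at $\mathbf x_0$. Let $N=\lfloor1/(4D)\rfloor$ and
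$$\sigma=N\wedge\inf\{t:|v_t|\ge L\text{ or }|X_{1t}-x_{10}|\ge1\}.$$
Put $L'=\max\{2L,\sup\gamma'\}$. For $t<\sigma$, let $\xi_t$ be $v_t-v_{t+1}$ clipped to $[-L',L']$. In this step, constants may also depend on $L$ and $\alpha$.

No clipping occurs when $|Z_t|\le\delta$. By Lemma 5(ii)–(iii) and (5), on $\{t<\sigma\}$,
$$\mathbb E[\xi_t\mid\mathcal F_t]\ge-\frac m\delta|\beta(\mathbf X_t)|-C\delta AD-L'AD\ge-CD.$$

Before $\sigma$, the state is within $L\delta_n$ of a fixed compact piece of the graph of $\gamma$. So $\Gamma_1,\Gamma_2\ge c$ there for large $n$. If $Z_t<0$ and $i_t=2$, or if $Z_t>0$ and $i_t=1$, then $\xi_t\ge c(|Z_t|/\delta\wedge1)$. For large $n$, it follows that on $\{t<\sigma\}$,
$$\mathbb E[(\xi_t^+)^2\mid\mathcal F_t]\ge cAD\ge c\alpha D/2.$$

Since $e^y\ge1+y+(y^+)^2/2$, there are $c_1,u_0>0$, independent of $n$, such that
$$\mathbb E[e^{u\xi_t}\mid\mathcal F_t]\ge1+c_1u^2D\qquad\text{on }\{t<\sigma\},\text{ for all }u\ge u_0.$$
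Let $\Xi_t=\sum_{s<t}\xi_s$. Optional stopping at the bounded time $\sigma$ yields
$$1\le\mathbb E\big[e^{u\Xi_\sigma}(1+c_1u^2D)^{-\sigma}\big].\tag{10}$$

For $t<\sigma$, no earlier increment has been clipped, so $\Xi_t=-v_t$. Hence $\Xi_\sigma\le L+L'$ always. On $\{v_\sigma\ge L\}$ we have $\Xi_\sigma\le-L$, because $L'\ge2L$. Kolmogorov's inequality gives
$$\mathbb P(|X_{1\sigma}-x_{10}|\ge1)\le\mathbb P\Big(\max_{k\le N}|S^1_k|\ge1\Big)\le\frac{NQ}4+\frac{NQ}{(3/4)^2}\le r.$$
Splitting (10) according to the reason for stopping, we obtain
$$1\le e^{-uL}+e^{u(L+L')}\Big[\mathbb P(v_\sigma\le-L)+r+(1+c_1u^2D)^{-N}\Big].$$

Fix $u\ge u_0$ so large that $e^{-uL}+e^{u(L+L')-c_1u^2/4}\le1/2$. Since $D\le r\to0$, we have $(1+c_1u^2D)^{-N}\to e^{-c_1u^2/4}$. Therefore
$$\liminf_n\mathbb P(v_\sigma\le-L)\ge\tfrac12e^{-u(L+L')}.$$

*Step 3: Combining the steps.* By Lemma 3(iii), $X_{i\sigma}\ge x_{i0}-1$ for both $i$ with probability at least $1-4r$. Also, $v_\sigma\le-L$ implies $X_{2\sigma}<b$. So $\mathbf X_\sigma\in\mathcal X$ on $\{v_\sigma\le-L\}$, outside an event of probability $o(1)$. The strong Markov property and Step 1 give
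$$\liminf_nF(\phi_n)\ge\tfrac18p_*e^{-u(L+L')}>0$$
along the subsequence. This contradiction completes the proof of Theorem 1. ∎

## C Proofs of Remaining Results

*Proof of Proposition 1.* (i) Fix $x_{10}<b$, and let the initial value $x_{20}$ range over $(-\infty,b]$. Let $O_+$ be the set of values for which $X_2^{\rm PB}(t)>b$ at some $t\ge0$. Let $O_-$ be the set for which $\ell(X_1^{\rm PB}(t))-\ell(X_2^{\rm PB}(t))>\bar\lambda$ at some $t\ge0$.

Both sets are relatively open, by continuous dependence on initial conditions. They are disjoint, because in $O_-$ the second coordinate stops strictly below $b$. We have $b\in O_+$, since $\Gamma_2(x_{10},b)>0$.

To see that $O_-$ is nonempty, let $c=\nu(\lambda_1\ge\lambda_2)>0$ and choose $T$ with $\ell(x_{10}+cT)>(1+\bar\lambda)/2$. Take $x_{20}$ so low that $x_{20}+T\le x_{10}$ and $\ell(x_{20}+T)<(1-\bar\lambda)/2$. Then $\Gamma_1\ge c$ along the path up to time $T$, and the gap at time $T$ exceeds $\bar\lambda$.

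By connectedness, some $x_{20}<b$ lies in neither set. For this value, $X_2^{\rm PB}\le b$ at all times, so $X_1^{\rm PB}\to\infty$. The limit gap is at most $\bar\lambda$, which forces $X_2^{\rm PB}\to b$. The path is tangential.

(ii) On a balanced path, Theorem 1 applied to Example 2 gives $\sup_\phi V=1$. On a tangential path, Example 1 with $q=p/\sqrt{\log(1/p)}$ gives the same conclusion. On a crossing path, Theorem 1 shows that no sequence has $V(\phi_n)\to1$. ∎
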